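# A Moment Proof of the Addressing Floors for Attention and State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arda, Cayci and Eryilmaz showed that linear attention and state-space models (SSMs) have limited capacity to address one of $R$ earlier inputs by its key. Their bound for selective SSMs relies on covering numbers from real algebraic geometry, chaining, and Gaussian concentration. We give a self-contained proof of the full theorem that replaces these tools by a count of monomials and the inequalities of Cauchy–Schwarz and Jensen. The proof also removes a factor $\log R$: at fixed depth, sublinear regret requires $\Omega(R)$ state coordinates, which matches their construction. A separate telescoping argument shortens the proof of their regret floor for stationary kernels.

## 1 Introduction

A sequence model that is asked for one of many earlier inputs must either look it up or have kept it in its state. Arda et al. (2026) compare these strategies on in-context linear regression with $R$ keys. Their central lower bound is the *addressing floors* theorem (their Theorem 3). At fixed depth, linear attention and affine-gated SSMs incur linear regret at every width. Sigmoid-selective SSMs do so unless their state has dimension $\Omega(R/\log R)$. Softmax attention succeeds at width $O(\log R)$, so the separation is exponential.

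The theorem allows infinite precision, which rules out counting bits. For selective SSMs, one must instead show that a polynomial image with few parameters cannot correlate well with a Gaussian vector. The original proof homogenizes the image and projects it to the sphere. It then applies two results of Zhang and Kileel (2023), built on the Petrovskii–Oleinik–Milnor–Thom theorem and a slicing argument. Dudley's entropy integral and Gaussian concentration finish the estimate.

**Contributions.** We prove the addressing floors without any of these results.

- **Addressing capacity: one moment suffices.** The $n$th powers of the linear forms indexed by a polynomial image span a space of small dimension. Cauchy–Schwarz in that space bounds all of them at once (Lemma 2).
- **Selective SSMs: the state requirement is linear.** One identity for the residual stream handles all depths and times. It yields capacity at most $105D^2Hd$ for $D$ layers of $H$ heads of width $d$, with no dependence on $R$.
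- **Stationary kernels: the floor follows by telescoping.** We also reprove their Theorem 1, with an explicit remainder. Their remaining theorem, the two-factor floor, is a short projection argument that we do not need.

**Related work.** The model and the notion of addressing capacity are due to Arda et al. (2026). We keep their outline: count degrees, condition on the inputs of the sigmoid gates, rescale by least squares, and convert capacity into regret. Lower bounds for copying and recall such as those of Jelassi et al. (2024) and Koren et al. (2026) count bits instead.

The order of the bound in Lemma 2 is known. In work on Bayesian optimization, Zheng (2026, Lemma A.1) bounds the Gaussian width of a normalized polynomial image independently of the ambient dimension. Substituting that bound into the original argument would also remove the factor $\log R$. Its proof passes through sign patterns of real polynomials and covering numbers, and ours uses neither.

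Our method is the tensor-power technique of Barvinok (2002, 2003), which compares a maximum with a high moment through a dimension count. Harrow (2013, §3) and Dartois and McKenna (2026) use related moment arguments in place of nets for random states and tensors.

## 2 Setup

We follow the definitions of Arda et al. (2026). Logarithms are natural, and $0/0=0$.

**Data-generating process.** Let $\theta\sim\mathcal N(0,\Sigma_\theta)$ and $x_s\sim\mathcal N(0,\Sigma_x)$ in $\mathbb R^p$, and $\epsilon_s\sim\mathcal N(0,\sigma^2)$, all be independent, with $\Sigma_\theta,\Sigma_x\succ0$ and $\sigma^2>0$. Fix distinct keys $\psi^{(1)},\dots,\psi^{(R)}\in\mathbb R^{d_{\rm key}}$. The key sequence $(\psi_s)$ is a concatenation of independent uniform permutations of these keys, called cycles, and is independent of everything else.

For $s>R$, let $\rho(s)$ be the last earlier time with key $\psi_s$, and set $y_s=x_{\rho(s)}^\top\theta+\epsilon_s$. For $s\le R$, set $y_s=0$. A predictor outputs $g_t=g(z_{1:t})$, where
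$$z_t=(\psi_{t+1},x_{t+1},y_t,\psi_t,x_t).$$

**Bayes regret.** Put $g_t^{\rm Bayes}=\mathbb E[y_{t+1}\mid z_{1:t}]$ and $\hat\theta_t=\mathbb E[\theta\mid z_{1:t}]$. For $t\ge R$ we have $g_t^{\rm Bayes}=x_{\rho(t+1)}^\top\hat\theta_t$. The regret and the effective horizon are
$$\mathrm{Reg}_T(g)=\sum_{t=1}^T\mathbb E\,(g_t-g_t^{\rm Bayes})^2,\qquad T_\rho=T-R.$$

**Addressing capacity.** Fix $t\ge R$ and condition on $\psi_{1:t}$. The next key is uniform over $N_t=R-(t\bmod R)$ candidates $q$. Let $X_q$ be the regressor at the latest occurrence of candidate $q$. No label up to time $t$ uses it. Hence the $X_q$ are i.i.d. $\mathcal N(0,\Sigma_x)$ and are independent of the labels, the other regressors, $\hat\theta_t$, and the next key.

Write $\Sigma_x^{1/2}\hat\theta_t=\mu_tu_t$ with $\mu_t\ge0$ and $\|u_t\|=1$, choosing a fixed $u_t$ when $\mu_t=0$. Set $Z_q=u_t^\top\Sigma_x^{-1/2}X_q$. Let $\mathcal C_t$ be generated by $\psi_{1:t}$, $y_{1:t}$, the non-candidate regressors among $x_{1:t+1}$, and the components of the $\Sigma_x^{-1/2}X_q$ orthogonal to $u_t$. Given $\mathcal C_t$, the following facts hold.

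- **(F1)** The vector $Z=(Z_q)_q$ is standard Gaussian and independent of the next key. If that key is $q$, the Bayes prediction is $\mu_tZ_q$.
- **(F2)** The next key enters $z_{1:t}$ only as the first block of $z_t$. Every other entry of $z_{1:t}$ is an affine function of $Z$.

Let $G_q=G_q(Z)$ be the time-$t$ prediction when the next key is $q$. With expectations taken given $\mathcal C_t$, the addressing capacity is
$$\mathrm{Cap}_t(g)=\mathrm{Cap}(G):=\sum_q\frac{(\mathbb E\,Z_qG_q)^2}{\mathbb E\,G_q^2}.$$

### 2.1 Architecture classes

A model has $D$ layers, each with $H$ heads of width $d$, and a residual stream of any width. All maps $W$ are affine, and each head has its own parameters. With $o_t^{(r,b)}\in\mathbb R^d$ the output of head $b$ in layer $r$,
$$e_t^{(0)}=W_{\rm emb}z_t,\qquad e_t^{(r)}=e_t^{(r-1)}+\sum_bW_O^{(r,b)}o_t^{(r,b)},\qquad g_t=W_{\rm pred}e_t^{(D)}.\tag{1}$$
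To describe one head, we drop its indices and write $e_s$ for its input.

**Linear attention.** In $\mathcal F_{\rm att}(D,d,H,L)$, a head has positional biases $p_j$ and computes
$$o_t=\sum_{s=\max(1,t-L+1)}^t\big(\langle W_Qe_t,W_Ke_s\rangle+p_{t-s}\big)W_Ve_s.\tag{2}$$

**State-space models.** With zero padding and $h_0=0$, a head computes
$$\tilde e_t=\sum_{j=0}^{d_{\rm conv}-1}C_j\odot e_{t-j},\qquad h_t=\Phi_th_{t-1}+(W_K\tilde e_t)\odot(W_V\tilde e_t),\qquad o_t=(W_Q\tilde e_t)\odot h_t.\tag{3}$$
The transition $\Phi_t$ is either a fixed matrix or one of
$$\alpha I,\qquad \operatorname{diag}(\boldsymbol\alpha),\qquad I-\beta aa^\top,\qquad \operatorname{diag}(\boldsymbol\alpha)+a(a')^\top.$$
Here $a,a'\in\mathbb R^d$ are affine in $\tilde e_t$. The scalars $\alpha,\beta$ and the entries of $\boldsymbol\alpha$ are the *gates*.

In $\mathcal F_{\rm SSM}^{\rm aff}(D,d,H,d_{\rm conv})$, any layer may use any transition, and the gates are affine in $\tilde e_t$. In $\mathcal F_{\rm SSM}^{\rm sel}(D,d,H,d_{\rm conv})$, the gates are sigmoids of affine functions of $\tilde e_t$, and the layers after the first have fixed transitions. In all three classes $G(Z)$ grows at most polynomially, so it is square-integrable.

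## 3 Content routing: the addressing floors

Our main result holds for every codebook and every choice of architectural sizes and weights.

**Theorem 1 (Addressing floors).** *For every $t\ge R$, almost surely:*

*(a) if $g\in\mathcal F_{\rm att}(D,d,H,L)$, then $\mathrm{Cap}_t(g)\le\binom{d_{\rm key}+3^D}{3^D}$;*

*(b) if $g\in\mathcal F_{\rm SSM}^{\rm aff}(D,d,H,d_{\rm conv})$, then $\mathrm{Cap}_t(g)\le\binom{d_{\rm key}+4^D}{4^D}$;*

*(c) if $g\in\mathcal F_{\rm SSM}^{\rm sel}(D,d,H,d_{\rm conv})$, then $\mathrm{Cap}_t(g)\le105D^2Hd$.*

*If the relevant bound is at most $R/4$ and $T\ge2R$, then $\mathrm{Reg}_T(g)\ge cT_\rho/8$. The constant $c>0$ depends only on $\Sigma_x,\Sigma_\theta,\sigma^2$.*

Arda et al. fix $D$ and let $R\to\infty$ with $d_{\rm key}=\Theta(\log R)$ and $R=o(\sqrt{T_\rho})$. In that regime, the bounds in (a) and (b) are polylogarithmic in $R$, hence $o(R)$. The bound in (c) is $O(DHd)$, which improves their $O(DHd\log R)$. Theorem 1 therefore contains their Theorem 3, including its uniformity and its regret conclusions. The proof is in Appendix A.

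**Architectural lessons.** At fixed depth, a selective SSM in this class needs $\Omega(R)$ state coordinates for sublinear regret. For their nearly orthogonal codebooks, Arda et al. (2026, Proposition 4) construct a model in $\mathcal F_{\rm SSM}^{\rm sel}(2,2R,p,2)$ with regret $O(\sqrt{T_\rho})$. At depth two and fixed $p$, the required state dimension is thus $\Theta(R)$.

## 4 Belief maintenance: the stationary floor

This section is independent of Theorem 1. Remove the keys and let $y_s=x_s^\top\theta+\epsilon_s$ for every $s$. Let $\mathcal S_t$ be the $L^2$-closure of the predictions
$$x_{t+1}^\top\sum_{s\le t}K_{t,s}x_sy_s,$$
where the $K_{t,s}$ are bounded matrix functions of $x_{1:t}$. A predictor has a *stationary kernel* if there are deterministic matrices $\kappa_u$ such that, for every $t$, the projection of $g_t$ onto $\mathcal S_t$ has $K_{t,s}=\kappa_{t-s}$.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma_x^{1/2}\Sigma_\theta\Sigma_x^{1/2}$, and put
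$$v_i=\lambda_i+\sum_j\lambda_j+\sigma^2,\qquad V=\sum_iv_i,\qquad\zeta=\sum_i\sqrt{\lambda_iv_i}.$$

**Theorem 2 (Stationary floor).** *If $g$ has a stationary kernel, then for all $T\ge1$,*
$$\mathrm{Reg}_T(g)\ge\zeta\sqrt T-V(3+\log T).$$

This gives Theorem 1 of Arda et al. (2026), whose remainder is $o(\sqrt T)$. Their proof truncates a quadratic chain and analyzes a Möbius iteration. Appendix B replaces that step by one application of Cauchy–Schwarz.

## 5 Conclusion

The addressing floors follow from a dimension count and one Gaussian moment, and the resulting state requirement has the optimal order. Like the original theorem, ours allows sigmoid gates only in the first layer. We do not treat stacks that are selective in every layer.

## A Content routing: full proofs

We first convert small capacity into linear regret (§A.1). We then bound the capacity of subspaces and polynomial images (§A.2) and show that the architectures produce such sets (§A.3). Section A.4 combines these steps.

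### A.1 From capacity to regret

**Lemma 1 (Small capacity gives linear regret).** *Suppose $T\ge2R$ and $\mathrm{Cap}_t(g)\le R/4$ almost surely for $R<t\le T$. Then $\mathrm{Reg}_T(g)\ge cT_\rho/8$, where $c=c(\Sigma_x,\Sigma_\theta,\sigma^2)>0$.*

*Proof.* Given $\mathcal C_t$, the squared $L^2$-distance from $\mu_tZ_q$ to the line spanned by $G_q$ is
$$\mu_t^2\Big(1-\frac{(\mathbb E\,Z_qG_q)^2}{\mathbb E\,G_q^2}\Big).$$
Averaging over $q$ and using (F1) gives
$$\mathbb E\big[(g_t-g_t^{\rm Bayes})^2\mid\mathcal C_t\big]\ge\mu_t^2\big(1-\mathrm{Cap}_t(g)/N_t\big).$$

For $t>R$, the history contains the pair $(x,y)=(x_{\rho(R+1)},y_{R+1})$, whose joint law with $\theta$ does not depend on $R$. By conditional Jensen,
$$\mathbb E\,\mu_t^2\ge\mathbb E\,\big\|\Sigma_x^{1/2}\,\mathbb E[\theta\mid x,y]\big\|^2=:c.$$
This constant is positive because $\mathbb E[\theta\mid x,y]=\Sigma_\theta xy/(\sigma^2+x^\top\Sigma_\theta x)$.

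Each time $t>R$ with $N_t\ge R/2$ therefore contributes at least $c/2$ to the regret. Over any $R$ consecutive times, $N_t$ takes each value $1,\dots,R$ once. So there are at least $\frac R2\lfloor T_\rho/R\rfloor\ge T_\rho/4$ such times. ∎

### A.2 Capacity bounds from a single moment

The next lemma replaces the covering, chaining and concentration arguments.

**Lemma 2 (Gaussian correlation with a polynomial image).** *Let $Z\sim\mathcal N(0,I_N)$, and let $Q:\mathbb R^m\to\mathbb R^N$ be a polynomial map of degree at most $k$, where $m,k\ge1$. With $n=\lceil m\log(k+1)\rceil$,*
$$\mathbb E\sup_{w\in\mathbb R^m}\frac{\langle Z,Q(w)\rangle^2}{\|Q(w)\|^2}\le\mathrm e^2n.$$

*Proof.* Expand in monomials of $w$:
$$f_w(z):=\langle z,Q(w)\rangle^n=\sum_{|\nu|\le kn}w^\nu c_\nu(z).$$
Thus every $f_w$ lies in the span of the polynomials $c_\nu$. By the binomial theorem, the dimension $M$ of this span satisfies
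$$M\le\binom{m+kn}{m}\le k^m\Big(1+\frac1k\Big)^{m+kn}\le(k+1)^m\mathrm e^n\le\mathrm e^{2n}.$$

Choose a basis $\varphi_1,\dots,\varphi_M$ of the span that is orthonormal under the law of $Z$. Since $\langle Z,Q(w)\rangle$ is a centered Gaussian variable,
$$\mathbb E\,f_w(Z)^2=1\cdot3\cdots(2n-1)\,\|Q(w)\|^{2n}\le n^n\|Q(w)\|^{2n},$$
where the inequality is AM–GM. Expand $f_w$ in the basis and apply Cauchy–Schwarz. For every $z$ and $w$,
$$\langle z,Q(w)\rangle^{2n}=f_w(z)^2\le n^n\|Q(w)\|^{2n}\sum_{j=1}^M\varphi_j(z)^2.$$
Hence the supremum in the statement is at most $n\big(\sum_j\varphi_j(Z)^2\big)^{1/n}$. By Jensen, its mean is at most $nM^{1/n}\le\mathrm e^2n$. ∎

**Lemma 3 (Capacity bounds).** *Let $Z\sim\mathcal N(0,I_N)$, and let $G=G(Z)\in\mathbb R^N$ be square-integrable.*

*(i) If $G$ takes values in a fixed subspace of dimension $M$, then $\mathrm{Cap}(G)\le M$.*

*(ii) Let $S$ be a fixed matrix. Suppose that $G$ lies in the image of a polynomial map $Q_{SZ}:\mathbb R^m\to\mathbb R^N$ of degree at most $k$, whose coefficients depend only on $SZ$. Then*
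$$\mathrm{Cap}(G)\le\operatorname{rank}S+\mathrm e^2\lceil m\log(k+1)\rceil.$$

*Proof.* Multiply each $G_q$ by the constant $\mathbb E\,Z_qG_q/\mathbb E\,G_q^2$. This preserves the capacity and hypothesis (ii), and it does not increase the dimension in (i). Now $\mathrm{Cap}(G)=\mathbb E\langle Z,G\rangle=\mathbb E\|G\|^2$, so
$$\mathrm{Cap}(G)=\mathbb E\big[2\langle Z,G\rangle-\|G\|^2\big].$$

Let $P$ be an orthogonal projection, and put $Z'=Z-PZ$ and $G'=G-PG$. The expression $2\langle z,u\rangle-\|u\|^2$ is additive over orthogonal components. It is bounded both by $\|z\|^2$ and by $\langle z,u\rangle^2/\|u\|^2$. Using the first bound on the range of $P$ and the second on its kernel gives
$$\mathrm{Cap}(G)\le\operatorname{rank}P+\mathbb E\,\frac{\langle Z',G'\rangle^2}{\|G'\|^2}.\tag{4}$$

For (i), let $P$ project onto the subspace containing $G$, so that $G'=0$.

For (ii), let $P$ project onto the row space of $S$. Conditionally on $PZ$, the vector $Z'$ is standard Gaussian in $\ker S$, and $G'$ lies in the image of the fixed polynomial map $(I-P)Q_{SZ}$. Lemma 2, applied in $\ker S$, bounds the last term of (4). ∎

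### A.3 Geometry of the prediction vector

It remains to check the hypotheses of Lemma 3 for each class.

**Lemma 4 (Prediction sets).** *Fix $t\ge R$ and condition on $\mathcal C_t$.*

*(i) For $\mathcal F_{\rm att}$ and $\mathcal F_{\rm SSM}^{\rm aff}$, the vector $G$ lies in a fixed subspace of dimension at most $\binom{d_{\rm key}+k}{k}$, with $k=3^D$ and $k=4^D$ respectively.*

*(ii) For $\mathcal F_{\rm SSM}^{\rm sel}$, the hypothesis of Lemma 3(ii) holds with $\operatorname{rank}S\le Hd$, $m=6DHd+1$ and $k=4^D$.*

*Proof.* For an SSM head, call the entries of $W_Q\tilde e_t$, $W_K\tilde e_t$, $W_V\tilde e_t$, $a$ and $a'$ its *features*. A head has at most $5d$ features and at most $d$ gates. Substituting each transition into (3) shows:

> $(\star)$ Each entry of $o_t$ is a fixed linear combination of products of at most three features, at most one gate, and at most one entry of $h_{t-1}$.

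By (F2) and causality, nothing computed before time $t$ depends on the next key.

(i) Fix $Z$ and regard the next key as a variable $\chi\in\mathbb R^{d_{\rm key}}$. Then $e_t^{(0)}$ has degree at most one in $\chi$, and everything computed before time $t$ is constant. An attention layer at most triples the degree, by (2). An affine-gated layer at most quadruples it, by $(\star)$. So the prediction is a polynomial of degree at most $k$ in $\chi$. Consequently $G$ lies in the span of the vectors $\big((\psi^{(q)})^\nu\big)_q$ with $|\nu|\le k$, and these do not depend on $Z$.

(ii) Unroll the residual stream (1). When the next key is $q$, each feature and each sigmoid input in layer $r$ has the form
$$\eta(Z)+\ell\Big(\psi^{(q)},\ \big(o_t^{(r',b)}\big)_{r'<r,\ b\le H}\Big).\tag{5}$$
Here $\ell$ is a linear form determined by the weights. The scalar *offset* $\eta(Z)$ collects the biases, the rest of $z_t$, and the lagged terms of the convolution. It does not depend on $q$. The prediction also has the form (5), with $r=D+1$.

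All gates are in layer one, where (5) contains no head outputs and the offsets are affine in $Z$ by (F2). Let the rows of $S$ be the linear parts of these at most $Hd$ gate offsets. Once $SZ$ is fixed, every gate is a number depending only on $q$.

Let $w$ list the offsets of all features, the entries of all states $h_{t-1}$, and the offset of the prediction. This list is the same for every $q$. After padding, it has $6DHd+1$ entries. Treating $w$ as a free variable, we use (5) and $(\star)$ to write each $G_q$ as a polynomial in $w$ whose coefficients depend only on $q$ and $SZ$.

The features of layer one have degree at most one in $w$. If those of layer $r$ have degree at most $4^{r-1}$, its outputs have degree at most $3\cdot4^{r-1}+1\le4^r$. By (5) and induction, the prediction has degree at most $4^D$. ∎

### A.4 Proof of Theorem 1

Parts (a) and (b) follow from Lemmas 4(i) and 3(i). For (c), note that $\log(4^D+1)\le2D$. Lemmas 4(ii) and 3(ii) then give
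$$\mathrm{Cap}_t(g)\le Hd+2\mathrm e^2D(6DHd+1)\le(1+14\mathrm e^2)D^2Hd\le105D^2Hd.$$
Lemma 1 gives the regret bound. ∎

**Remark (Variants).** The proof also covers two variants from the appendix of Arda et al. Count normalization divides each head output by a deterministic number, which changes only the coefficients in Lemma 4. An SSM with only fixed transitions has no gates, so $(\star)$ gives it the smaller bound in (a).

## B Belief maintenance: full proof

We start from the bias–variance formula of Arda et al., which we rederive. The step that follows is a discrete form of Agmon's classical one-dimensional inequality.

*Proof of Theorem 2.* The Bayes prediction lies in $\mathcal S_t$, with $K_{t,s}=(\sigma^2\Sigma_\theta^{-1}+\sum_{j\le t}x_jx_j^\top)^{-1}$. Projecting onto $\mathcal S_t$ therefore cannot increase regret. So we may assume
$$g_t=x_{t+1}^\top\bar\theta_t,\qquad\bar\theta_t=\sum_{u<t}\kappa_ux_{t-u}y_{t-u}.$$
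A linear change of coordinates preserves this form and makes $\Sigma_x=I$ and $\Sigma_\theta=\operatorname{diag}(\lambda_i)$. The excess loss at time $t$ is then $\mathbb E\|\bar\theta_t-\theta\|^2-\mathbb E\|\hat\theta_t-\theta\|^2$.

Given $\theta$, the vectors $x_sy_s$ are independent with mean $\theta$ and covariance $\theta\theta^\top+(\|\theta\|^2+\sigma^2)I$. This covariance has mean $\operatorname{diag}(v_i)$. With $M_t=\sum_{u<t}\kappa_u$, it follows that
$$\mathbb E\|\bar\theta_t-\theta\|^2=\sum_{i,j}\Big[\lambda_j(M_t-I)_{ij}^2+v_j\sum_{u<t}(\kappa_u)_{ij}^2\Big].\tag{6}$$
At a fixed time $t$, the choice $\kappa_u=I/t$ has error $V/t$. The posterior mean does at least as well, so its errors sum to at most $V(1+\log T)$.

Discard the off-diagonal terms of (6). Fix $i$, write $\lambda=\lambda_i$ and $v=v_i$, and put $a_t=1-(M_t)_{ii}$, so that $a_0=1$. Summed over time, the $i$th diagonal term is $J=\lambda A+vB$, where
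$$A=\sum_{t=1}^Ta_t^2,\qquad B=\sum_{t=1}^T\sum_{j=1}^t(a_{j-1}-a_j)^2.$$
Telescoping and Cauchy–Schwarz give
$$T-A=\sum_{t=1}^T\sum_{j=1}^t(a_{j-1}-a_j)(a_{j-1}+a_j)\le2\sqrt{TB(A+1)}.$$
By AM–GM,
$$J+\lambda\ge2\sqrt{\lambda v(A+1)B}\ge\sqrt{\lambda v/T}\,(T-A).$$
If $A\le\sqrt{vT/\lambda}$, this yields $J\ge\sqrt{\lambda vT}-\lambda-v$. Otherwise $J\ge\lambda A>\sqrt{\lambda vT}$, so the same bound holds. Sum over $i$, use $\lambda_i\le v_i$, and subtract the Bayes errors. ∎
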